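# Screening a Deterministic Simulator by Matérn Likelihood: Consistency and a Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Two questions arise when a Gaussian process (GP) is used to screen the inputs of a computer experiment. The first is whether the estimated correlation parameters single out the inputs that act nonlinearly. The second is whether these inputs can be told apart from those that act linearly through the mean. We study both on a fixed domain, for the anisotropic Matérn correlation with fixed smoothness $\nu$. The response is a fixed function of at most $D$ of the $d$ inputs. Its nonlinear part involves $s\ge1$ inputs and has Sobolev smoothness $\nu+s/2$. It is observed without noise on a random Latin hypercube or uniform design with $n\ge C\log d$ runs.

If the model may use at most $D$ inputs and $\nu<D/(D-1)$, maximum likelihood gives every nonlinear input a relative weight bounded away from zero, and all other inputs a joint weight $O(n^{-1/s})$. For $\nu<1$ this holds even when all $d$ correlation parameters are free and unpenalized. The threshold is sharp: for every $\nu>D/(D-1)$ there is an analytic response in which interacting inputs receive weights of order $1/n$. Below the threshold, a penalized likelihood recovers the inert, linear and nonlinear inputs exactly, and we identify the limit points of its relative length scales.

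**Keywords:** Automatic relevance determination, Computer experiment, Fixed-domain asymptotics, Gaussian process, Latin hypercube design, Variable selection

## 1 Introduction

A GP model offers two places in which to select variables. One is the mean function, as in blind kriging and its penalized versions (Joseph et al. 2008, Hung 2011). The other is the correlation function, where an input with a small estimated correlation parameter is declared inactive (Welch et al. 1992, Linkletter et al. 2006). In machine learning the second practice is called automatic relevance determination (Rasmussen and Williams 2006, Cai 2026).

Zhao, Amemiya and Hung (2018) make selection in the mean feasible for large data sets by subagging over Latin hypercube designs (LHDs). Their theory assumes a GP response and an increasing domain. Among the problems they leave open are a fixed-domain theory and the joint identification of linear effects in the mean and nonlinear effects in the correlation. We consider these two problems together, and take the response to be a deterministic function, as a simulator is.

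Existing theory does not cover this situation. Selection consistency is known in noisy nonparametric regression, for purpose-built procedures (Comminges and Dalalyan 2012) and for GP priors with a sparsity prior on the inputs (Jiang and Tokdar 2021). Jordan et al. (2021) show that kernel ridge objectives can produce sparsity without a sparsity penalty. DeVore et al. (2011) recover noise-free functions of a few variables from specially constructed queries. For the likelihood of a deterministic response there are results on the variance (Xu and Stein 2017, Karvonen et al. 2020), the smoothness (Karvonen 2023) and the length scale of the Gaussian kernel (Pramanick and Karvonen 2026). Empirical studies warn that length scales reflect nonlinearity more than relevance (Piironen and Vehtari 2016, Paananen et al. 2019). We know of no published theorem that says when Matérn maximum likelihood screens a deterministic function correctly.

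We show that the answer depends sharply on the smoothness $\nu$ of the fitted model. Consider random designs, responses in the Sobolev space associated with the model, and models with at most $D$ inputs. For $\nu<D/(D-1)$, screening succeeds for every response, even with exponentially many candidate inputs. For $\nu<1$, no sparsity constraint on the correlation parameters is needed. For $\nu>D/(D-1)$, the estimated length scales can be badly misleading. This happens with two inputs for the popular choice $\nu=5/2$, and with four inputs for $\nu=3/2$.

The proofs compare the two terms of the likelihood, as in Karvonen (2023). They use two standard tools of scattered data approximation, local polynomial reproduction and eigenvalue bounds for separated points (Wendland 2005). The main work is to make these bounds uniform over all correlation parameters, however anisotropic or high-dimensional.

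Section 2 states the selection problem, and Section 3 describes the procedures. Section 4 contains the theorems, and Section 5 gives examples. Section 6 discusses what remains open.

## 2 Variable selection in the mean and the correlation function

Suppose that the simulator has the form

$$f(x)=g(x_S)+\sum_{j\in L}b_jx_j,\qquad x\in[0,1]^d.\tag{1}$$

Here $S$ and $L$ are disjoint, every $b_j$ is nonzero, and the distributional derivative $\partial_jg$ is nonconstant for every $j\in S$. These requirements determine $S$ and $L$. We call the inputs in $S$ *nonlinear*, those in $L$ *linear*, and the rest *inert*. An input that takes part in an interaction is therefore nonlinear. Write $s=|S|$. The data are $y=(f(x_1),\dots,f(x_n))^{\top}$.

The working model is

$$Y(x)=\beta_0+\sum_{j\in T}\beta_jx_j+\sigma Z(\theta\circ x),$$

where $\circ$ is the coordinatewise product and $\theta\in[0,\infty)^d\setminus\{0\}$. The stationary GP $Z$ has the Matérn correlation

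$$M(u)=\frac{2^{1-\nu}}{\Gamma(\nu)}|u|^\nu K_\nu(|u|)=\frac1{\Gamma(\nu)}\int_0^\infty t^{\nu-1}e^{-t}\varphi_t(u)\,dt,\qquad \varphi_t(u)=e^{-|u|^2/(4t)},\tag{2}$$

where $|\cdot|$ is the Euclidean norm and $\nu>0$ is fixed.

Let $R_\theta$ be the correlation matrix of the runs and $X_T$ the regression matrix. Maximizing over $\beta$ and $\sigma$ leaves, up to a constant, the log-likelihood

$$\ell(T,\theta)=-\frac n2\log Q(T,\theta)-\frac12\log\det R_\theta,\qquad Q(T,\theta)=\min_\beta\,(y-X_T\beta)^{\top}R_\theta^{-1}(y-X_T\beta).$$

The *relative weight* of input $j$ is $\theta_j/|\theta|$.

## 3 Selection procedures

### 3.1 Likelihood with and without a penalty

Fix an integer $D\ge2$. We use two classes of models:

$$\mathcal M_D=\{(T,\theta):|T|\le D,\ \operatorname{supp}\theta\subset T\},\qquad \mathcal M_D^*=\{(T,\theta):|T|\le D\}.$$

In $\mathcal M_D^*$ only the mean is restricted. When $d=D$, maximizing over either class is ordinary maximum likelihood with a full linear mean.

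A *$B$-maximizer* is a model whose log-likelihood is within $Bn$ of the supremum over the class. Exact maximizers are included. So are penalized maximizers whose penalty lies between $0$ and $Bn$, such as those with a SCAD penalty on $\beta$ and a bounded tuning parameter.

To classify the inputs exactly, choose $\lambda_n\to\infty$ with $\lambda_n=o(\log n)$. The *penalized estimator* is any model in $\mathcal M_D$ at which

$$\ell(T,\theta)-n\lambda_n\big(|T|+|\operatorname{supp}\theta|\big)\tag{3}$$

is within one unit of its supremum. It declares $\hat S=\operatorname{supp}\hat\theta$ nonlinear and $\hat L=\hat T\setminus\hat S$ linear.

### 3.2 Selection by LHD-based subagging

For massive data we use the scheme of Zhao et al. (2018), keeping one run per block.

**Step 1:** *Cut $[0,1]^d$ into $m^d$ congruent blocks.*

**Step 2:** *Choose $m$ blocks by a random $m$-run LHD and draw one run at random from each. Compute the penalized estimator from these $m$ runs.*

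**Step 3:** *Carry out Step 2 a total of $K$ times and classify each input by majority vote.*

## 4 Theoretical properties

The assumptions are listed in Appendix A. Briefly, (A.1) asks for a random Latin hypercube or uniform design. (A.2) asks for a fixed response with at most $D$ active inputs, $s\ge1$ and $g\in H^{\nu+s/2}$. (A.3) is $\log d\le c_0n$ for a small constant $c_0$. (A.4) is a condition on the degree of $g$ in each input, and **it holds for every response when $\nu<D/(D-1)$.** Positive constants $c$ and $C$ depend only on $f$, $\nu$, $D$ and $B$.

The first theorem concerns the unpenalized likelihood.

**Theorem 1.** *Assume (A.1)–(A.3), and one of the following:*

*(a) the class is $\mathcal M_D^*$ and $\nu<1$;*

*(b) the class is $\mathcal M_D$ and (A.4) holds.*

*Then for large $n$, with probability at least $1-e^{-c_0n}$, the likelihood is bounded above and every $B$-maximizer satisfies*

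$$L\subset\hat T,\qquad \min_{j\in S}\hat\theta_j\ge c\,|\hat\theta|,\qquad \Big(\sum_{j\notin S}\hat\theta_j^2\Big)^{1/2}\le Cn^{-1/s}|\hat\theta|.$$

In case (a), the last sum may have exponentially many terms, each free in $[0,\infty)$. The log-determinant alone suppresses them.

The restrictions on $\nu$ cannot be relaxed, except possibly at their endpoints.

**Theorem 2.** *Assume (A.1), (A.3) and $d\ge D$. Let $q$ be an integer with $1\le q<\nu(1-1/D)$, and let*

$$f(x)=e^{x_1}(x_2^q+\dots+x_D^q),$$

*so that inputs $1,\dots,D$ are all nonlinear. Then for large $n$, with probability at least $1-e^{-c_0n}$, every $B$-maximizer in $\mathcal M_D$ satisfies*

$$c/n\le\hat\theta_j/\hat\theta_1\le C/n,\qquad j=2,\dots,D.$$

Taking $q=1$ gives a failure for every $\nu>D/(D-1)$. Taking also $d=D$ large shows that case (a) of Theorem 1 extends to no $\nu>1$. General $q$ shows that the degree bound in (A.4) is sharp.

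The next theorem gives simultaneous selection in the mean and the correlation.

**Theorem 3.** *Assume (A.1)–(A.4). For large $n$, with probability at least $1-e^{-c_0n}$, the penalized estimator has the following properties.*

*(i) Exact selection: $\hat S=S$ and $\hat L=L$.*

*(ii) Estimation of the linear effects: the generalized least squares coefficients satisfy*

$$\max_{j\in L}|\hat\beta_j-b_j|\le Cn^{-1/2-\nu/s}.$$

We can also say what the estimated length scales measure. Let $\mathcal A=\{a\in(0,\infty)^S:\prod_ja_j=1\}$, and define

$$\mathcal E(a)=\inf_G\int_{\mathbb R^s}\Big(\sum_{j\in S}\xi_j^2/a_j^2\Big)^{\nu+s/2}|\hat G(\xi)|^2\,d\xi.$$

Here $\hat G$ is the Fourier transform, and the infimum is over all $G\in H^{\nu+s/2}(\mathbb R^s)$ such that $G-g$ is affine on the unit cube.

**Theorem 4.** *Assume (A.1)–(A.4) and $s\ge2$. Then $\mathcal E$ attains its minimum on $\mathcal A$. For the penalized estimator, the distance from $\hat\theta_S/(\prod_{j\in S}\hat\theta_j)^{1/s}$ to the set of minimizers tends to zero in probability.*

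Finally, exact selection needs only a small part of a massive data set.

**Corollary 1.** *Assume (A.2) and (A.4) with $d$ fixed, and let the data consist of $n\ge m^{d+1}$ independent uniform runs. For large $m$ and every $K$, Steps 1–3 classify all inputs correctly with probability at least $1-2e^{-c_0m}-m^de^{-m}$.*

## 5 Examples

### 5.1 A dominant input that appears inactive

Let $d=D=2$ and $f(x)=e^{x_1}x_2$. Under uniform inputs, the main effect of $x_2$ accounts for about 75% of the variance and that of $x_1$ for about 19%. If $\nu<2$, Theorem 1 keeps $\hat\theta_2/\hat\theta_1$ bounded away from zero. If $\nu=5/2$, Theorem 2 shows that this ratio has order $1/n$, so a ranking by length scales discards the dominant input.

The reason is that $f$ is linear in $x_2$ for fixed $x_1$. Reducing $\theta_2/\theta_1$ to $\delta\ge1/n$ multiplies $Q$ by a factor of order $\delta^{-2}$, and $(\det R_\theta)^{1/n}$ by a factor of order $\delta^{\nu}$. The reduction increases the likelihood when $\nu>2$.

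### 5.2 An explicit limit

Let $s=2$ and $\nu=1$, and suppose that $g$ vanishes near the boundary of the square. The integral defining $\mathcal E$ is then a weighted sum of squared $L^2$ norms of second derivatives, so the best extension of $g$ is by zero. Thus $\mathcal E(a)$ is proportional to

$$a_1^{-4}\|\partial_1^2g\|_2^2+2\|\partial_1\partial_2g\|_2^2+a_2^{-4}\|\partial_2^2g\|_2^2,$$

and Theorem 4 gives

$$\hat\theta_1/\hat\theta_2\to\big(\|\partial_1^2g\|_2/\|\partial_2^2g\|_2\big)^{1/2}\quad\text{in probability}.$$

The limit compares curvatures. An arbitrarily small, rapidly oscillating term can reverse the ranking of the two inputs. This agrees with the empirical findings of Piironen and Vehtari (2016).

## 6 Discussion

For the responses and designs considered here, a Matérn model with $\nu\le1$ is a safe screening tool for every fixed bound $D$ on the model size. Length scales from smoother models are reliable under (A.4), but need not be reliable in general. Theorem 2 concerns the magnitudes of the estimates. It does not say that the support selected by (3) is wrong.

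Several questions remain. We have not settled the endpoint $\nu=D/(D-1)$, or $\nu=1$ in the class $\mathcal M_D^*$ with growing $d$. We do not know whether the unpenalized estimates for inert inputs are eventually exactly zero. The theorems do not cover product correlation functions, or responses as rough as the sample paths of the fitted process.

## Appendix A: Assumptions

**(A.1)** The runs are independent and uniform on $[0,1]^d$, or form a Latin hypercube sample (McKay et al. 1979). In the second case $x_{ij}=\{\pi_j(i)-U_{ij}\}/n$, with independent uniform permutations $\pi_j$ and uniform variables $U_{ij}$ on $[0,1]$.

**(A.2)** The sets $S,L$, the function $g$ and the coefficients $b_j$ in (1) do not depend on $n$. Also $s\ge1$, $|S\cup L|\le D$, and $g$ is the restriction of a function in $H^{\nu+s/2}(\mathbb R^s)$. In particular $g$ is continuous.

**(A.3)** $\log d\le c_0n$, where $c_0>0$ is a sufficiently small constant depending on $f$, $\nu$ and $D$.

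**(A.4)** For every $j\in S$ there is a multi-index $\alpha$ such that $\partial^\alpha g\ne0$ as a distribution on the open cube, $|\alpha|>\max(1,\nu)$, and $\alpha_j>\nu(1-1/D)$. Here $|\alpha|=\sum_k\alpha_k$.

By the definition of $S$, each $j\in S$ has $\partial_k\partial_jg\ne0$ for some $k$. This verifies (A.4) when $\nu<D/(D-1)$. For arbitrary $\nu$, (A.4) holds if $g$ is not a polynomial in any one of its variables.

## Appendix B: Bounds for the two terms of the likelihood

Put $\bar D=3D+1$ and fix an integer $r>\nu+\bar D/2$. Write

$$\varepsilon=\max_j\theta_j,\qquad W=(\det R_\theta)^{1/n},\qquad F=QW.$$

Then $\ell=-\frac n2\log F$, and a $B$-maximizer has $F\le e^{2B}\inf F$. Let $\theta_U$ denote $\theta$ with the entries outside $U$ set to zero. Eigenvalues $\Lambda_1\ge\Lambda_2\ge\cdots$ are listed in decreasing order.

For a signed measure $\mu$, let $V_\theta(\mu)$ be the variance of $\int Z(\theta\circ x)\,d\mu(x)$. If $\theta$ is supported in $U$, then

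$$V_\theta(\mu)=c_{|U|}\int_{\mathbb R^U}|\hat\mu(\theta\circ\omega)|^2(1+|\omega|^2)^{-\nu-|U|/2}\,d\omega.\tag{4}$$

If $\mu$ is carried by the design and annihilates the mean functions of the model, the Cauchy–Schwarz inequality gives

$$\mu(f)^2\le Q(T,\theta)\,V_\theta(\mu).\tag{5}$$

Also, $Q$ is at most the squared reproducing kernel Hilbert space (RKHS) norm of any function that agrees with $f$ on the design up to a mean function. By (4), the RKHS of $M$ on $\mathbb R^s$ is $H^{\nu+s/2}$.

Call $\theta\ne0$ *sparse* if it has at most $\bar D$ nonzero entries. For sparse $\theta$, define

$$N_\theta(\rho)=\prod_j\max(1,\theta_j/\rho).$$

For $u\ge1$, let $h_\theta(u)\in(0,\varepsilon]$ solve $N_\theta(\rho)=u$, and put $h_\theta=h_\theta(n)$. This is the typical spacing of the scaled design. For every nonempty $J$ and $1\le u\le n$,

$$h_\theta\ge\Big(n^{-1}\prod_{j\in J}\theta_j\Big)^{1/|J|},\qquad h_\theta(u)\le(n/u)\,h_\theta.\tag{6}$$

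The first bound follows from the definition. The second holds because $\rho N_\theta(\rho)$ is nonincreasing on $(0,\varepsilon]$.

Let $d_i(\theta)=\min_{l<i}|\theta\circ(x_i-x_l)|$, with $d_1=\infty$. The first lemma collects the properties of the design that we need.

**Lemma 1.** *Fix $\eta\in(0,1)$. There are $\kappa_0,c_0>0$ such that, under (A.1) and (A.3) and for large $n$, the following hold with probability at least $1-e^{-c_0n}$.*

*(i) $\sum_i\log_+\{h_\theta/d_i(\theta)\}\le Cn$ for every sparse $\theta$.*

*(ii) For every $U$ with $|U|\le\bar D$ and every rectangular grid of at most $\kappa_0n$ congruent cells in $[0,1]^U$, the cells containing no projected run have total volume at most $\eta$.*

*Proof.* Given the earlier runs, the $U$-coordinates of $x_i$ are uniform on the whole cube, or on the points that avoid all occupied strata. This set has volume at least $1/q_i$, where $q_i=\{n/(n-i+1)\}^{\bar D}$. Note that $\prod_iq_i\le e^{\bar Dn}$.

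(i) By scaling, take $\varepsilon=1$. For fixed $\theta$ and $t\le1$,

$$P\{d_i\le th_\theta\mid x_1,\dots,x_{i-1}\}\le 2^{\bar D}q_i\,n/N_\theta(th_\theta)\le2^{\bar D}q_i\,t.$$

So the conditional mean of $\exp\{\frac12\log_+(h_\theta/d_i)\}$ is at most $Cq_i$. By Markov's inequality, (i) fails at this $\theta$ with probability at most $e^{-n}$ if its constant is large.

Now set the entries of $\theta$ below $1/n$ to zero, and round the others down to powers of two. This does not increase any $d_i$. Since $h_\theta\ge1/n$, it reduces $h_\theta$ by a factor of at most two. There are at most $(Cd\log n)^{\bar D}$ rounded vectors, and a union bound applies.

(ii) Fix a union of cells with volume greater than $\eta$. Each of the first $\lfloor\eta n/(2\bar D)\rfloor$ runs falls in it with conditional probability at least $\eta/2$. It is therefore empty with probability at most $e^{-c_1n}$, where $c_1>0$ depends on $\eta$ and $\bar D$. There are at most $(2dn)^{\bar D}2^{\kappa_0n}$ such unions. Take $\kappa_0$ and $c_0$ small. □

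We work on this event from now on. The value of $\eta$ is fixed in the proof of Lemma 5.

The next bound has a constant that does not depend on $d$.

**Lemma 2.** *Let $\theta^{(k)}$ be sparse vectors with a common value $h_{\theta^{(k)}}=h$, and let $(p_k)$ be a probability vector. If $\theta_j^2\ge\sum_kp_k(\theta_j^{(k)})^2$ for all $j$, then $W(\theta)\ge c\min(1,h)^{2\nu}$.*

*Proof.* Put

$$\tilde d_i=h\exp\Big[-4\sum_kp_k\log_+\{h/d_i(\theta^{(k)})\}\Big].$$

Then $\tilde d_i\le h$, and Lemma 1(i) gives $\prod_i\tilde d_i\ge(ch)^n$. By Markov's inequality, the indices $k$ with $d_i(\theta^{(k)})\ge\tilde d_i$ have total weight at least $3/4$.

Fix $\rho\le1$. Let $I=\{i:\tilde d_i\ge\rho\}$ and $I_k=\{i:d_i(\theta^{(k)})\ge\rho\}$. For $i,l\in I$, the indices $k$ with $i,l\in I_k$ have weight at least $1/2$. Jensen's inequality then gives

$$\varphi_t\{\theta\circ(x_i-x_l)\}\le2\sum_kp_k\,1\{i,l\in I_k\}\,\varphi_{2t}\{\theta^{(k)}\circ(x_i-x_l)\}.$$

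The points $\theta^{(k)}\circ x_l$, $l\in I_k$, are $\rho$-separated in a space of dimension at most $\bar D$. By a packing bound, the sum of the right side over $l\ne i$ is at most $1/2$ whenever $t\le c_2\rho^2$, for a small constant $c_2$.

For such $t$, the Gaussian kernel matrix on $I$ has all eigenvalues at least $1/2$. By (2), the submatrix of $R_\theta$ on $I$ has all eigenvalues at least $c\rho^{2\nu}$. Interlacing gives

$$\Lambda_i(R_\theta)\ge c\min(1,\tilde d_{(i)})^{2\nu},\tag{7}$$

where $\tilde d_{(i)}$ is the $i$th largest of the $\tilde d_l$. Take the product over $i$. □

**Lemma 3.** *Let $\theta$ be supported in $U$, with $|U|\le\bar D$. For $x$ in a measurable set $\mathcal X\subset[0,1]^U$, let $\sigma_x$ be a measurable family of signed measures with bounded total variation. Suppose that $\sigma_x$ annihilates polynomials of degree at most $r$ and is supported in $\{x':|\theta\circ(x'-x)|\le C\rho\}$. Then*

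$$V_\theta(\sigma_x)\le C\rho^{2\nu},\qquad V_\theta\Big(\int_{\mathcal X}\sigma_x\,dx\Big)\le C\rho^{2\nu}/N_\theta(\rho).$$

*Proof.* Put $v=\max(\sqrt t,\rho)$. The integral of $\varphi_t\{\theta\circ(\cdot-\cdot)\}$ against $\sigma_x\otimes\sigma_{x'}$ is bounded in absolute value by

$$C(\rho/v)^{2r+2}\exp\{-c|\theta\circ(x-x')|^2/v^2\}.\tag{8}$$

For $t\le\rho^2$ this follows from the support condition. For $t>\rho^2$ it follows from Taylor's formula in both arguments.

Taking $x=x'$ and integrating against $t^{\nu-1}dt$ proves the first bound. The integral of the exponential in (8) over $x'$ is at most

$$C/N_\theta(v)\le C(v/\rho)^{\bar D}/N_\theta(\rho).$$

Integrating against $t^{\nu-1}dt$ proves the second bound, since $r+1>\nu+\bar D/2$. □

**Lemma 4.** *If $\theta$ is sparse and $\varepsilon$ is bounded below, then $\Lambda_k(R_\theta)\le C(n/k)^{1+2\nu}h_\theta^{2\nu}$ for all $k$. Hence $W(\theta)\le Ch_\theta^{2\nu}$.*

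*Proof.* Let $\rho=h_\theta(u)$. Divide each axis $j\in\operatorname{supp}\theta$ into $\lceil\theta_j/\rho\rceil$ equal parts, and interpolate $Z(\theta\circ x)$ by a polynomial of degree $r$ on each resulting box. The interpolant has rank at most $C_1u$. By Lemma 3, the remainder has variance at most $C\rho^{2\nu}$. Therefore

$$\sum_{i>C_1u}\Lambda_i(R_\theta)\le Cn\,h_\theta(u)^{2\nu}.\tag{9}$$

For $k\ge2C_1$, take $u=k/(2C_1)$ and use (6). For smaller $k$, use $\Lambda_k\le n$ and $nh_\theta\ge\varepsilon$. The bound on $W$ follows from $n^n/n!\le e^n$. □

It remains to bound $Q$ from below. The idea is to imitate a finite difference of $f$ by a combination of runs.

**Lemma 5.** *Fix $j$, a multi-index $\alpha$ with $\partial^\alpha f\ne0$, and $\gamma$ with $0<\gamma<2\nu$ and $\gamma\le2\alpha_j$. Let $(T,\theta)$ be a model. Let $U\supset S\cup L\cup T$ contain the index of a largest entry of $\theta$, with $|U|\le\bar D$, and put $\tau=|\theta_{U^c}|$. Suppose that:*

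- *$|\alpha|\ge2$ or $j\notin T$;*
- *$|\alpha|>\nu$ or $\theta_j=0$;*
- *$\nu<1$ or $\tau=0$.*

*Then*

$$Q(T,\theta)^{-1}\le C\min\big\{1,\ \varepsilon^{2\nu}(\theta_j/\varepsilon)^\gamma+h_{\theta_U}^{2\nu}+\tau^{2\nu}\big\}.$$

*Proof.* Let $\Delta_x$ be the finite difference of order $\alpha$ at $x\in[0,1]^U$, viewed as a signed measure. Difference quotients converge to $\partial^\alpha f$ as distributions, and $f$ is continuous. We can therefore fix a step size such that $|\Delta_x(f)|\ge c_f>0$ for all $x$ in a box of volume $v_0>0$. These choices depend only on $f$ and $\alpha$.

Put $\rho=h_{\theta_U}(\kappa n)\le h_{\theta_U}/\kappa$. Divide each axis $k\in U$ into $\lceil\max(m_1,\theta_k/\rho)\rceil$ equal parts. Divide each resulting box into $m_0^{|U|}$ congruent cells, and call the box *good* if all its cells contain a run.

Choose $m_0$ large. By Markov's inequality for polynomials, the supremum over a good box of the modulus of a polynomial of degree at most $r$ is at most twice its maximum over the runs in that box. By the Hahn–Banach theorem, each point $x$ of a good box has weights $w_i(x)$ on those runs, with $\sum_i|w_i(x)|\le2$, such that

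$$\sigma_x=\delta_x-\sum_iw_i(x)\,\delta_{x_i}\tag{10}$$

annihilates these polynomials. Taking the admissible weights of least Euclidean norm makes them measurable in $x$.

Choose the remaining constants in the following order.

1. Take $m_1$ so large that $f$ oscillates by at most $2^{-|\alpha|-2}c_f$ on each box.
2. Take $\eta$ so small that $m_0^{\bar D}\eta\le2^{-|\alpha|}v_0/8$.
3. Take $\kappa<1$ so small that there are at most $\kappa_0n$ cells.

The lemma is applied to only finitely many triples $(j,\alpha,\gamma)$, so one $\eta$ serves for all of them.

By Lemma 1(ii), the boxes that are not good have total volume at most $2^{-|\alpha|}v_0/8$. Hence there is an $x$ with $|\Delta_x(f)|\ge c_f$ for which every node of $\Delta_x$ lies in a good box. Replace each node by its weights, and call the resulting measure $\mu$.

This measure is carried by the design and annihilates the mean functions. It has bounded total variation, and $|\mu(f)|\ge c_f/2$. In particular $V_\theta(\mu)\le C$. When $\nu<1$ we have $1-M(u)\le C|u|^{2\nu}$. This and Lemma 3 give

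$$V_\theta(\mu)\le C\{V_{\theta_U}(\Delta_x)+\rho^{2\nu}+\tau^{2\nu}\}.$$

If $\theta_j=0$, the first term vanishes. Otherwise use $|\hat\Delta_x(\xi)|^2\le C|\xi_j|^\gamma\min(1,|\xi|)^{2|\alpha|-\gamma}$ in (4):

$$V_{\theta_U}(\Delta_x)\le C\int_0^\infty(\theta_jw)^\gamma\min(1,\varepsilon w)^{2|\alpha|-\gamma}\,w^{-2\nu-1}dw=C\varepsilon^{2\nu}(\theta_j/\varepsilon)^\gamma.$$

The integral converges because $\gamma<2\nu<2|\alpha|$. Now apply (5). □

## Appendix C: Proof of Theorem 1

Take $T=S\cup L$ and $\theta=1_S$, the indicator vector of $S$. Then (A.2) gives $Q\le C$, and Lemma 4 gives $W\le Cn^{-2\nu/s}$. Thus

$$\inf F\le Cn^{-2\nu/s}.\tag{11}$$

Now consider an arbitrary model. In case (b), let $U=S\cup L\cup T$ and $D'=D$, so that $\tau=0$. In case (a), also include in $U$ the indices of the $s+1$ largest entries of $\theta$ (all indices, if there are fewer), and let $D'=D+1$. Write $h=h_{\theta_U}$. We claim that

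$$W\ge c\min(1,h)^{2\nu},\qquad W\ge c\min(1,\tau n^{-1/(s+1)})^{2\nu}.\tag{12}$$

The first bound is Lemma 2 with the single vector $\theta_U$. For the second, assume $\tau>0$. If some entry of $\theta_{U^c}$ exceeds $\tau/\sqrt{s+1}$, then so do $s+1$ entries of $\theta_U$, and the first bound and (6) suffice. Otherwise the vector with entries $(s+1)(\theta_{U^c})_j^2/\tau^2$ lies in $[0,1]^d$ and has sum $s+1$. It is then a convex combination of indicators of sets $J$ of size $s+1$. Apply Lemma 2 to the vectors $\tau(s+1)^{-1/2}1_J$.

Put

$$S'=S\cup(L\setminus T),\qquad \delta=\min_{j\in S'}\theta_j/\varepsilon.$$

For $j\in S$, choose $\alpha$ from (A.4) in case (b), and choose a nonvanishing second derivative involving $x_j$ in case (a). In both cases we can fix $\gamma$ such that

$$2\nu(1-1/D')<\gamma<2\nu,\qquad \gamma\le2\alpha_j\ \text{ for each of these choices}.$$

For $j\in L\setminus T$, use the first derivative in $x_j$. Lemma 5 applies to it in case (a) because $\nu<1$. It applies in case (b) because $\theta_j=0$, and then the value of $\gamma$ is immaterial.

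Lemma 5 gives $Q\ge c$, so $F\ge c$ if either minimum in (12) equals one. Otherwise we combine (12) with the other bound of Lemma 5. In all cases,

$$F\ge c\min\{n^{-2\nu/(s+1)},\ W\varepsilon^{-2\nu}\delta^{-\gamma}\}.$$

Call a model *poor* if $F\ge c_3n^{-2\nu/(s+1)}$, where $c_3$ is small. A model that is not poor has $\delta>0$ and $h<1$. Let $J$ consist of $S'$ and the index of a largest entry of $\theta$. Then $|J|\le D'$, because in case (b) we have $J\subset T$. By (6),

$$h\ge\varepsilon\,\delta^{1-1/D'}n^{-1/|J|}.$$

With $\zeta=\gamma-2\nu(1-1/D')>0$, it follows that

$$F\ge cW\varepsilon^{-2\nu}\delta^{-\gamma}\ge c\,\delta^{-\zeta}n^{-2\nu/|J|}.\tag{13}$$

If $c_3$ is small enough, this forces $|J|=s$. Hence every model that is not poor satisfies

$$L\subset T,\qquad S\subset\operatorname{supp}\theta,\qquad F\ge c\,\delta^{-\zeta}n^{-2\nu/s}.\tag{14}$$

In particular the likelihood is bounded above.

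By (11), a $B$-maximizer is not poor when $n$ is large. From (11)–(14) it satisfies

$$\delta\ge c,\qquad c\,\varepsilon^{2\nu}n^{-2\nu/s}\le W\le C\varepsilon^{2\nu}n^{-2\nu/s},\qquad c\le Q\le C\varepsilon^{-2\nu}.\tag{15}$$

The last pair of inequalities gives $\varepsilon\le C$, so $W\to0$.

Finally, suppose $\tau'=|\theta_{S^c}|>0$. The vector of squared entries of $\theta$ is a convex combination of those of $\theta_S+\tau'1_{\{k\}}$, $k\notin S$. Lemma 2 and (6) give

$$W\ge c\{(\delta\varepsilon)^s\tau'/n\}^{2\nu/(s+1)}.$$

Comparison with (15) yields $\tau'\le C\varepsilon n^{-1/s}$. Thus $\varepsilon\le|\theta|\le C\varepsilon$, and the theorem follows. □

## Appendix D: Proof of Theorem 2

Take $T=\{1,\dots,D\}$ and $\theta=(1,1/n,\dots,1/n)$ on $T$, so that $h_\theta=1/n$. On the cube, $f(x)=n^qG(\theta\circ x)$, where $G$ is a fixed smooth, compactly supported extension of $f$ to $\mathbb R^D$. Hence $Q\le Cn^{2q}$. By Lemma 4, every $B$-maximizer has

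$$F\le Cn^{2q-2\nu}\to0.$$

For such a maximizer put $a=\theta/\varepsilon$ and $h=h_a$. Apply Lemma 5 with $U=S\cup T$. For $j\ge2$ use $\partial_1^r\partial_j^qf\ne0$ and $\gamma_j=2q$. For $j=1$ use $\partial_1^rf\ne0$ and a fixed $\gamma_1\in(2q,2\nu)$. Together with Lemma 2, this gives $F\ge c\min(1,h^{2\nu}a_j^{-\gamma_j})$. Therefore $a_1,\dots,a_D$ are positive, $T=S$, and

$$h^{2\nu}a_j^{-\gamma_j}\le Cn^{2q-2\nu},\qquad j=1,\dots,D.\tag{16}$$

With $\delta=\min_{j\le D}a_j$, (16) implies $(nh)^\nu\le C(n\delta)^q$. On the other hand, (6) gives

$$nh\ge\max\{1,(n\delta)^{1-1/D}\}.$$

Since $q<\nu(1-1/D)$, we conclude that $c\le n\delta\le C$ and $nh\le C$.

Choose an index $k$ with $a_k=1$. For $j\ne k$ we have $n=N_a(h)\ge a_j/h^2$, so $a_j\le C/n$. But (16) and $nh\ge1$ give $a_1\ge cn^{-2q/\gamma_1}$, which exceeds $C/n$ for large $n$. Hence $k=1$, and $c/n\le a_j\le C/n$ for $j=2,\dots,D$. □

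## Appendix E: Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** (i) Up to an error of $1/n$, the estimator minimizes

$$\tfrac12\log F+\lambda_n(|T|+|\operatorname{supp}\theta|).$$

At the model used for (11), this criterion is at most $-(\nu/s)\log n+\lambda_n(2s+|L|)+C$.

At a poor model it is at least $-\{\nu/(s+1)\}\log n-C$. Poor models are therefore excluded, because $\lambda_n=o(\log n)$. By (14), every other model has

$$T\supset S\cup L,\qquad \operatorname{supp}\theta\supset S,\qquad \tfrac12\log F\ge-(\nu/s)\log n-C.$$

Since $\lambda_n\to\infty$, neither inclusion can be strict for the estimator.

(ii) The estimator nearly minimizes $F$ among models with these supports. So $F\le Cn^{-2\nu/s}$, and (15) applies. Let

$$\hat f=\hat\beta_0+\sum_{j\in\hat T}\hat\beta_jx_j+\hat z(x_S)$$

be the kriging interpolant. For every signed measure $\mu$,

$$\mu(\hat z)^2\le Q\,V_{\hat\theta}(\mu),\qquad \mu(g)^2\le C\,V_{1_S}(\mu).\tag{17}$$

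Use the boxes and the measures (10) with $U=S\cup L$. Here $\rho\le C\varepsilon n^{-1/s}$ and $N_{\hat\theta}(\rho)=\kappa n$. The sides of the boxes in the coordinates $S$ are at most $Cn^{-1/s}$.

Fix $j\in L$, and let $x^+$ be $x$ with its $j$th coordinate increased by $1/2$. The set $\mathcal X$ of points for which $x$ and $x^+$ both lie in good boxes has volume at least $1/4$. Since $f-\hat f$ vanishes on the design,

$$\tfrac12(b_j-\hat\beta_j)=(f-\hat f)(x^+)-(f-\hat f)(x)=(\sigma_{x^+}-\sigma_x)(g-\hat z),\qquad x\in\mathcal X.$$

Average over $\mathcal X$, and apply the second bound of Lemma 3 with $\hat\theta$ and with $1_S$. By (15) and (17), the contributions of $\hat z$ and of $g$ are each at most $Cn^{-1/2-\nu/s}$. □

**Proof of Corollary 1.** Some block is empty with probability at most $m^de^{-m}$. Given that none is, each subsample is an $m$-run Latin hypercube sample. By Theorem 3, it misclassifies some input with probability at most $e^{-c_0m}$. By Markov's inequality, at least half of the subsamples do so with probability at most $2e^{-c_0m}$. □

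## Appendix F: Proof of Theorem 4

We first show that $W$ depends asymptotically only on the product of the correlation parameters.

**Lemma 6.** *Let $s\ge2$ and fix $\theta\in(0,\infty)^S$. Then $W(\theta)/W(1_S)\to(\prod_j\theta_j)^{2\nu/s}$ in probability.*

*Proof.* For large $n$, $h=h_\theta=(\prod_j\theta_j/n)^{1/s}$. The points $u_i=\theta\circ x_i/h$ lie in a box of volume $n$ in $\mathbb R^s$, and

$$A:=h^{-2\nu}R_\theta=\frac1{\Gamma(\nu)}\int_0^\infty t^{\nu-1}e^{-h^2t}\,[\varphi_t(u_i-u_l)]_{i,l}\,dt.$$

We approximate $n^{-1}\log\det A$, to any accuracy in probability, by a quantity whose limit does not depend on $\theta$. This proves the lemma.

*Adding a ridge.* For $z>0$, (7) gives

$$0\le\log\det(zI+A)-\log\det A\le\sum_i\log\{1+Cz\min(1,d_i/h)^{-8\nu}\}.$$

The joint density of two runs is bounded, so $P(d_i\le th)\le Ct^s$. The expectation of the right side, divided by $n$, therefore tends to zero with $z$, uniformly in $n$.

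*Truncating the integral.* Let $A_b$ be the integral over $[1/b,b]$, with the factor $e^{-h^2t}$ omitted. Let $A_-$ and $A_+$ be the parts of $A$ with $t<1/b$ and $t>b$. Then

$$e^{-h^2b}A_b\le A\le A_b+A_-+A_+,\qquad \operatorname{tr}A_-\le Cnb^{-\nu}.$$

Lemma 4 gives $\Lambda_k(A_+)\le C(n/k)^{1+2\nu}$. For fixed $v\in(0,1)$, the proof of (9), with (8) integrated only over the range $t>b$, gives

$$\sum_{k>vn}\Lambda_k(A_+)\le C_v\,n\,b^{\nu-r-1}.$$

Also,

$$-nh^2b\le\log\det(zI+A)-\log\det(zI+A_b)\le z^{-1}\operatorname{tr}A_-+\log\det(I+A_+/z).$$

After division by $n$, both bounds tend to zero on letting $n\to\infty$, then $b\to\infty$, then $v\to0$.

*Cutting into cubes.* Partition $\mathbb R^s$ into cubes of side $w$. Obtain $A_{b,w}$ from $A_b$ by deleting the entries that join different cubes. The bounded pair density and the Gaussian decay give $E\|A_b-A_{b,w}\|_{\mathrm{Frob}}^2\le C_bn/w$ for large $n$. Hence

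$$E\,|\log\det(zI+A_b)-\log\det(zI+A_{b,w})|\le C_b\,n/(z\sqrt w).$$

Now $\log\det(zI+A_{b,w})$ is a sum over cubes of one fixed function of the point pattern in a cube. That function is bounded in modulus by a constant times the number of points.

Write $(n)_k=n!/(n-k)!$. For independent runs, the $k$-point intensity of the $u_i$ is $(n)_k/n^k$. For a Latin hypercube it is $\{n^k/(n)_k\}^{s-1}$ times the indicator that no two points share a stratum. Both are bounded by $e^{sk}$. The strata have width $\theta_j/(nh)$, which tends to zero because $s\ge2$.

By inclusion–exclusion, the patterns in any two distinct complete cubes converge in total variation to independent Poisson patterns of unit intensity, uniformly in the cubes. The counts have bounded moments of every order, and the incomplete cubes are a vanishing fraction of all cubes. By Chebyshev's inequality, $n^{-1}\log\det(zI+A_{b,w})$ converges in probability to a constant that does not depend on $\theta$. □

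**Proof of Theorem 4.** By Theorem 3 we may fix $T=S\cup L$ and write $\theta=ta$, with $t>0$ and $a\in\mathcal A$. By (15), $\hat a$ lies in a fixed compact set $\mathcal A_0$ and $\hat t\le t_0$ for a constant $t_0$.

Put $k=\nu+s/2$. For $t\ge0$, define

$$V_{a,t}(\mu)=c_s\int|\hat\mu(\xi)|^2\Big(t^2+\sum_j\xi_j^2/a_j^2\Big)^{-k}d\xi.$$

For $t>0$ this equals $t^{-2\nu}V_{ta}(\mu)$, by (4). Thus $t^{-2\nu}R_{ta}$ decreases in $t$. The same formula shows that $\log F(ta)$ is Lipschitz in $\log a$, uniformly in $t$ and $n$. The function $\mathcal E$ is continuous by its definition.

Let $\mathcal D$ be the closure in $H^{-k}(\mathbb R^s)$ of the smooth functions that have compact support in the open cube and annihilate affine functions. Its annihilator consists of the functions in $H^k$ that are affine on the cube. For $t>0$, Hilbert space duality gives

$$\mathcal E_t(a):=\max_{\mu\in\mathcal D}\{2\mu(g)-V_{a,t}(\mu)\}=c'\min_G\int\Big(t^2+\sum_j\xi_j^2/a_j^2\Big)^k|\hat G|^2d\xi.$$

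Here $G$ ranges over the same set as in the definition of $\mathcal E$, and $c'$ depends only on $\nu$ and $s$. Hence $\mathcal E_t(a)\downarrow c'\mathcal E(a)$ as $t\downarrow0$, and $t^{2\nu}Q(ta)\le\mathcal E_t(a)$. For fixed $t$ and $a$, Lemma 6 now gives

$$F(ta)/W(1_S)\le\mathcal E_t(a)+o_P(1).\tag{18}$$

For the lower bound, fix $a$ and consider the sets

$$\{\mu\in\mathcal D:2\mu(g)-V_{a,t}(\mu)\ge c'\mathcal E(a)\}.$$

They are nonempty and weakly compact, and they decrease as $t\downarrow0$. They therefore have a common element $\mu$. By monotone convergence, $2\mu(g)-V_{a,0}(\mu)\ge c'\mathcal E(a)$.

Shrink $\mu$ slightly toward the center of the cube and mollify it. These operations preserve the annihilation of affine functions. They also converge in the norm $V_{a,0}^{1/2}$, since its weight is homogeneous. So for any $v>0$ there is a smooth $\psi\in\mathcal D$ with

$$2\psi(g)-V_{a,0}(\psi)\ge c'\mathcal E(a)-v.$$

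Regard $\psi$ as a density on $[0,1]^{S\cup L}$, and divide this cube into boxes of a small fixed side $\rho$. With probability tending to one, every box is good. The measure

$$\mu_n=\psi-\int\psi(x)\,\sigma_x\,dx$$

is then carried by the design and annihilates the mean functions. By Lemma 3, $V_{a,t}(\mu_n-\psi)\le C_{\psi,a}\rho^{2\nu}$ for all $t>0$. By uniform continuity, $\mu_n(f)-\psi(g)$ tends to zero with $\rho$. For small $\rho$, (5) therefore gives

$$t^{2\nu}Q(ta)\ge2\mu_n(f)-V_{a,t}(\mu_n)\ge c'\mathcal E(a)-2v\qquad\text{for all }t>0.$$

For $t\le t_0$ we also have $t^{-2\nu}W(ta)\ge t_0^{-2\nu}W(t_0a)$. By Lemma 6,

$$\inf_{t\le t_0}F(ta)/W(1_S)\ge c'\mathcal E(a)-o_P(1).\tag{19}$$

The Lipschitz property and a finite net make (19) uniform over $\mathcal A_0$.

The estimator minimizes $F(ta)$ up to a factor $e^{2/n}$. Compare (18) with (19) and let $t\downarrow0$ in (18). This gives $\mathcal E(\hat a)\le\mathcal E(a)+o_P(1)$ for every $a\in\mathcal A$. Since $\mathcal E$ is continuous and $\mathcal A_0$ is compact, both assertions follow. □
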